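# Exact shot limits for black-box gradients of parameterised quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coyle et al. proved a Cramér–Rao bound for recovering the gradient of an $N$-parameter quantum circuit from an idealised shot oracle, and showed that forward gradients saturate it as $N\to\infty$ when finite-difference bias is neglected. We determine the exact bound for the circuit itself. The circuit is a black box of unrestricted dimension, has generators of norm at most $1/2$, and returns one $\pm1$ outcome per shot. For every unbiased $B$-shot estimator, however adaptive, and every $g\in(-1,1)^N$, there is a circuit with gradient $g$ on which the estimator's covariance matrix dominates that of a parameter-shift rule with at most $B+N$ shots. Bias does not improve the leading constant: as $B\to\infty$, the minimax risk in a quadratic form $W$ is $(1+o(1))(\sum_j\sqrt{W_{jj}})^2/B$. For Euclidean error this holds uniformly in $N$ once $B/N\to\infty$, and at fixed $N$ parameter-shift is asymptotically minimax in every norm. On circuits of Pauli-type rotations, estimators confined to Rademacher directions lose exactly a factor $N$ in worst-case mean-squared error as $B\to\infty$. We also find the asymptotic local minimax constant for training these circuits on a strongly convex region, exactly when the shot noise is Gaussian with constant variance.

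## 1 Introduction

Most of the measurements spent on training a parameterised quantum circuit (PQC) go into gradients. The parameter-shift rule [2] treats the $N$ parameters one at a time. SPSA [3] moves all of them at once and pays in variance. Methods that approach the cost of backpropagation on general circuits need coherent control of many copies [4]. It is therefore natural to ask how well the best possible choice of parameter settings can do.

Coyle, Raj, Umathe, Cherrat and Kashefi [1] place parameter-shift and SPSA in one family of *forward gradient* estimators. Their optimality theorem gives a Cramér–Rao lower bound for unbiased gradient recovery, which the allocation behind their QUIVER optimiser meets as $N\to\infty$. They note that parameter-shift is optimal in the same sense. The theorem concerns mean-squared error in an idealised oracle, and saturation holds in a limit that neglects finite-difference bias. On a circuit, the step size that controls this bias also controls the signal in each shot. The true limit, and which estimators reach it, are left undetermined.

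Two earlier optimality results apply directly to circuits. Theis [5] used convex duality to show that known shift rules [6] are optimal among fixed linear rules for a single partial derivative. He did not treat the savings available when several derivatives share their shots. Sulimov and Lehmann [7] proved an asymptotically sharp bound for estimating an empirical Fisher matrix from the standard shift configurations, allowing collective measurements. Their class explicitly excludes random-direction designs. In the other direction, biased estimators can beat parameter-shift at small budgets [8].

Here we allow arbitrary parameter settings, adaptivity and post-processing. We prove four results.

1. **An exact matrix Cramér–Rao bound (Theorem 1).** At each gradient $g\in(-1,1)^N$, every unbiased estimator has, on some circuit, covariance at least $\operatorname{diag}((1-g_j^2)/m_j)$ for some division $m$ of its budget. Parameter-shift attains this matrix up to rounding. The bound holds for every $N$ and every budget.

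2. **Sharp constants with bias (Theorem 2).** For every quadratic error we give finite-budget upper and lower bounds whose ratio tends to one. In particular, mean-squared error $\tau^2\le N$ costs $(1+O(\tau/\sqrt N))N^2/\tau^2$ shots in the worst case. At fixed $N$, parameter-shift is asymptotically minimax in every norm.

3. **The price of Rademacher directions (Theorem 3).** On Pauli-type circuits, the best estimator that queries only along sign vectors has worst-case mean-squared error $(1+o(1))N^3/B$ as $B\to\infty$, against $N^2/B$ without the restriction. The saturation in [1] therefore does not extend to the black-box circuit model, under any rule for step sizes, directions or shots.

4. **The constant for training (Theorem 4).** Suppose a Pauli-type loss is strongly convex on a ball and has Hessian $H$ at an interior minimum. With Gaussian shot noise of variance $\sigma^2$, the local minimax excess loss is asymptotically $\sigma^2(\sum_j\sqrt{(H^{-1})_{jj}})^2/(2B)$. For $\pm1$ outcomes we determine the constant within a factor $1-\|f\|_\infty^2$.

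Table 1 compares the gradient bounds. Complete proofs are in the appendices.

**Table 1: Optimality results for derivative estimation on PQCs.**

| Result | Queries | Estimators | Error | Regime |
|---|---|---|---|---|
| Coyle et al. [1] | idealised oracle | unbiased | Euclidean | bias neglected, $N\to\infty$ |
| Theis [5] | any, fixed in advance | linear, unbiased | one partial derivative | exact cost |
| Sulimov–Lehmann [7] | standard shifts | any | Frobenius, Fisher matrix | $B\to\infty$ |
| Theorem 1 | any, adaptive | unbiased | covariance matrix | all $N$ and $B$ |
| Theorem 2 | any, adaptive | any | any quadratic form | finite $B$ |
| Theorem 2 | any, adaptive | any | any norm | $B\to\infty$ |
| Theorem 3 | Rademacher, adaptive | any | Euclidean | $B\ge N^2$, sharp as $B\to\infty$ |

## 2 Black-box gradient framework

### 2.1 Circuits and shots

A *landscape* is a function

$$
f(\theta)=\operatorname{tr}\big[O\,U(\theta)\rho\,U(\theta)^\dagger\big],\qquad U(\theta)=U_Ne^{-i\theta_NG_N}\cdots U_1e^{-i\theta_1G_1}.
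$$

The Hilbert space has any finite dimension, the $U_j$ are fixed unitaries, and $O$ and $G_j$ are Hermitian with $\|O\|\le1$ and $\|G_j\|\le1/2$. Other spectral widths are covered by rescaling the parameters. We write $\mathcal C_N$ for the set of landscapes and $\mathcal P_N$ for the *Pauli-type* subset, in which $G_j^2=I/4$. Both sets are invariant under translation of $\theta$. Both are convex, by taking direct sums.

Let $\mathcal T_N$ be the space of real trigonometric polynomials of degree at most one in each variable. Then $\mathcal P_N\subset\mathcal T_N$. Moreover, $\mathcal P_N$ contains a neighbourhood of zero in $\mathcal T_N$, because on the state

$$
\bigotimes_{j=1}^N\big(\cos(\theta_j/2)|0\rangle+\sin(\theta_j/2)|1\rangle\big)\tag{1}
$$

the expectations of the strings in $\{I,X,Z\}^{\otimes N}$ form a basis of $\mathcal T_N$.

A *shot* at $\theta$ measures $\{(I\pm O)/2\}$ and returns $y\in\{\pm1\}$ with mean $f(\theta)$. A *$B$-shot estimator* makes $B$ queries and then outputs an estimate. Each query and the output may be any measurable function of a random seed and the earlier outcomes. The estimator has no other access to the circuit, as in the black-box approach of [9].

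By translation, we take the target to be $g=\nabla f(0)$. An *allocation* is a vector $m$ of positive reals with $\sum_jm_j=B$. We write $|\cdot|$ for the Euclidean norm and $|z|_W^2=z^\top Wz$.

### 2.2 The parameter-shift rule

We use the single-shot form of the rule [10]. For $f\in\mathcal P_N$, draw a uniform sign $s$, query $s\frac\pi2e_j$ and record $sy$. This gives a $\pm1$ variable with mean $g_j$.

For $f\in\mathcal C_N$ we use Boas's formula [11], whose role as a shift rule is developed in [12]. If $h$ is a finite combination of exponentials $e^{i\omega t}$ with real $|\omega|\le K$, then

$$
h'(0)=K\sum_{k\in\mathbb Z}(-1)^kq_k\,h\Big(\frac{(k+\frac12)\pi}{K}\Big),\qquad q_k=\frac{4}{\pi^2(2k+1)^2},\qquad\sum_kq_k=1.\tag{2}
$$

Draw $k$ with probability $q_k$, query $(k+\frac12)\pi e_j$ and record $(-1)^ky$. This is again a $\pm1$ variable with mean $g_j$.

In both cases, averaging $m_j$ such variables for each $j$ gives an unbiased estimator $\mathrm{PS}(m)$ with

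$$
\operatorname{Cov}_f\mathrm{PS}(m)=\operatorname{diag}\Big(\frac{1-g_j^2}{m_j}\Big).\tag{3}
$$

Rounding an allocation up to integers costs at most $N$ extra shots.

## 3 An exact Cramér–Rao bound

One shot can depend on all $N$ derivatives, so an estimator might hope to reuse it across coordinates. It might also correlate its errors so that they cancel in directions of interest. Our main theorem shows that neither helps in the worst case.

**Theorem 1 (Matrix Cramér–Rao bound).** *Let $\hat g$ be a $B$-shot estimator that is unbiased and has finite variance for every $f\in\mathcal P_N$.*

*(i) For every $g\in(-1,1)^N$ there are a landscape $f\in\mathcal P_N$ with $\nabla f(0)=g$ and an allocation $m$ such that*

$$
\operatorname{Cov}_f(\hat g)\succeq\operatorname{diag}\Big(\frac{1-g_j^2}{m_j}\Big).\tag{4}
$$

*(ii) For every $f\in\mathcal P_N$ with $\|f\|_\infty<1$ there is an allocation $m$ such that*

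$$
\operatorname{Cov}_f(\hat g)\succeq(1-\|f\|_\infty^2)\operatorname{diag}(1/m_j).
$$

By (3), the rule $\mathrm{PS}(\lceil m\rceil)$ has covariance at most the right side of (4) on *every* circuit with gradient $g$. Part (ii) shows that, for unbiased estimators, the obstruction is present on every Pauli-type landscape that stays away from $\pm1$.

The lower bound rests on the following family of circuits.

**Lemma 1 (Givens landscapes).** *For any unit vectors $b_1,\dots,b_N\in\mathbb R^d$ there is a map $\Phi:\mathbb R^N\to\mathbb R^d$ such that*

$$
|\Phi(\theta)|\le1\ \text{ for all }\theta,\qquad\partial_j\Phi(0)=b_j,\qquad\langle u,\Phi\rangle\in\mathcal P_N\ \text{ whenever }|u|\le1.
$$

*For each $\theta$, the value $\Phi(\theta)$ is continuous in $b_1,\dots,b_N$. The circuits use $\lceil(d+1)/2\rceil$ qubits.*

The construction uses the standard representation of vectors and rotations by anticommuting observables [13, 14]. What matters here is that the Gram matrix of the $b_j$ is arbitrary.

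*Proof sketch of Theorem 1.* Take $g=0$ and let $\Sigma$ be the covariance at $f=0$. For each correlation matrix $C$, Lemma 1 gives a family in which no shot carries more than one unit of total Fisher information. This forces $\operatorname{tr}(C\Sigma^{-1})\le B$. Maximising over $C$ is the MaxCut semidefinite programme [15], and its dual variables are the shot counts $m_j$. For $g\ne0$ the hard circuit depends on $C$, and an adaptive estimator can respond to it. A fixed-point argument resolves this dependence. See App. B.

**Corollary 1.** *For $W\succeq0$ and $g\in(-1,1)^N$, every estimator in Theorem 1 satisfies*

$$
\sup_{f\in\mathcal P_N:\ \nabla f(0)=g}\mathbb E_f|\hat g-g|_W^2\ \ge\ \frac1B\Big(\sum_j\sqrt{W_{jj}(1-g_j^2)}\Big)^2 .
$$

*Some parameter-shift rule with at most $B+N$ shots has at most this risk on every circuit with gradient $g$. If $N$ divides $B$, the least worst-case mean-squared error of an unbiased estimator is exactly $N^2/B$.*

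*Proof.* Take the trace of (4) against $W$ and apply Cauchy–Schwarz. For the upper bound, round $m_j\propto\sqrt{W_{jj}(1-g_j^2)}$ up to positive integers. For the last claim, use $g=0$ in the lower bound and $m_j=B/N$ in (3). ∎

Allocations of this form are familiar from gCANS [16] and metric-aware sampling [17], where they are optimised within the parameter-shift design. Corollary 1 makes them worst-case optimal among all unbiased designs. Non-diagonal $W$ arise for natural gradients and for gates that share a parameter.

## 4 Biased estimators at finite budget

We now drop unbiasedness. For a non-zero $W\succeq0$, set

$$
R_W(B)=\inf_{\hat g}\sup_f\mathbb E_f|\hat g-\nabla f(0)|_W^2,\qquad S_W=\sum_j\sqrt{W_{jj}},
$$

where the infimum runs over all $B$-shot estimators.

**Theorem 2 (Minimax risk).** *The following hold whether $f$ ranges over $\mathcal P_N$ or over $\mathcal C_N$.*

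*(i) If $W$ has rank $r$ and $B>N$, then*

$$
\frac{S_W^2}{(\sqrt B+\pi r)^2}\le R_W(B)\le\frac{S_W^2}{B-N}.
$$

*(ii) If $W$ is diagonal and $B>N$, then also*

$$
R_W(B)\ge\frac{S_W^2}{B+45\sqrt{NB}}.
$$

*(iii) Fix $N$, a norm $\|\cdot\|$ on $\mathbb R^N$ and $q\ge1$. Then*

$$
\lim_{B\to\infty}B^{q/2}\inf_{\hat g}\sup_f\mathbb E_f\|\hat g-\nabla f(0)\|^q=\inf_p\mathbb E\|Z_p\|^q,
$$

*where $p$ ranges over positive probability vectors and $Z_p\sim\mathcal N(0,\operatorname{diag}(1/p_j))$.*

*All the upper bounds come from parameter-shift rules.*

Parts (i) and (ii) give $R_I(B)=(1+O(\sqrt{N/B}))N^2/B$ with an absolute implied constant. Any worst-case gain from shrinkage or adaptivity thus vanishes as the number of shots *per parameter* grows, whatever the value of $N$.

Richer measurements do not improve the worst-case constant either. The proof of the next statement uses a mixed input state.

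**Proposition 1 (Joint measurements).** *Suppose that $O$ is known and each query returns the output state $U(\theta)\rho U(\theta)^\dagger$. Allow a finite-dimensional quantum memory and arbitrary finite-outcome instruments, with the parameters of each query chosen classically. At fixed $N$, the minimax risk for $W$ is still $(1+o(1))S_W^2/B$.*

Both results are proved in App. C.

## 5 Forward gradients along Rademacher directions

Call an estimator *Rademacher* if all its queries have the form $tv$ with $t\in\mathbb R$ and $v\in\{\pm1\}^N$. This class contains the gradient estimate made in one step of SPSA, or of QUIVER with Rademacher directions. It also allows higher-order stencils, adaptive step sizes, adaptive signs and nonlinear reconstruction. Let $R^{\rm Rad}(B)$ be its minimax mean-squared error over $\mathcal P_N$.

**Theorem 3 (Rademacher penalty).** *Let $N\ge2$.*

*(i) For every $B$, the least worst-case mean-squared error of an unbiased Rademacher estimator on $\mathcal P_N$ is exactly $N^3/B$.*

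*(ii) With bias allowed, $B\,R^{\rm Rad}(B)\to N^3$ as $B\to\infty$.*

*(iii) There are absolute constants $c,c'>0$ such that, for all $B\ge N^2$,*

$$
c\,\frac{N^2}{B}\min\Big\{N,\log\frac{eB}{N^2}\Big\}\le R^{\rm Rad}(B)\le c'\,\frac{N^2}{B}\min\{N,\log B\}.
$$

The two sides of (iii) have the same order whenever $B\ge N^{2+a}$ for a fixed $a>0$. In that range the penalty relative to parameter-shift grows logarithmically in the budget until it reaches order $N$. Its source is the damping of Fourier modes that involve many parameters, described for SPSA in [18]. Undoing that damping amplifies shot noise. The proof is in App. D.

## 6 The optimal shot cost of training

Near a non-degenerate minimum with Hessian $H$, a gradient error $\xi$ leaves an excess loss of about $\frac12\xi^\top H^{-1}\xi$. This suggests the constant

$$
\Gamma(H)=\frac12\Big(\sum_j\sqrt{(H^{-1})_{jj}}\Big)^2 .
$$

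The next theorem applies to all algorithms, including those that never form a gradient.

**Theorem 4 (Local minimax training).** *Fix $N$, a closed ball $\mathcal K\subset\mathbb R^N$, and $f\in\lambda\mathcal P_N$ with $0<\lambda<1$. Suppose $\nabla^2f\succ0$ on $\mathcal K$, and that $f$ attains its minimum over $\mathcal K$ at an interior point with Hessian $H$. For a $B$-shot algorithm with output $\hat\theta\in\mathcal K$ and a neighbourhood $\mathcal U$ of $f$ in $\mathcal P_N$, put*

$$
E_B(\mathcal U)=\sup_{\tilde f\in\mathcal U}\mathbb E_{\tilde f}\big[\tilde f(\hat\theta)-\min_{\mathcal K}\tilde f\big].
$$

*(i) For every sequence of algorithms and every $\mathcal U$, $\ \liminf_BB\,E_B(\mathcal U)\ge(1-\|f\|_\infty^2)\,\Gamma(H)$.*

*(ii) There is a parameter-shift algorithm, given only $\mathcal K$ and $B$, such that for every $\eta>0$ some $\mathcal U$ satisfies $\limsup_BB\,E_B(\mathcal U)\le\Gamma(H)+\eta$.*

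*(iii) If each shot instead returns the value of the landscape plus independent $\mathcal N(0,\sigma^2)$ noise, then (i) and (ii) both hold with the constant $\sigma^2\Gamma(H)$.*

The convergence bounds in [1] also assume a constant shot variance. Part (iii) identifies the best local constant that any method can reach when that noise is Gaussian. The closest classical result we know is for noisy quadratics queried on a ball, where the cost is governed by $(\operatorname{tr}H^{-1/2})^2$ [19]. Unlike that quantity, $\Gamma(H)$ depends on how the Hessian is oriented relative to the gates. The proof is in App. E.

## 7 Discussion

For black-box circuits, the optimal worst-case constant is reached by shifting one parameter at a time, and the remaining freedom is the division of shots. Rademacher directions match this in the idealised oracle of [1], but fall behind by a factor that reaches $N$ once the nonlinearity of the circuit is included.

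The minimax bounds range over circuits of unrestricted dimension. They do not conflict with the numerical gains reported in [1] for particular ansätze, or with methods that exploit known structure or reverse the circuit. Two questions remain open here: the order of the Rademacher penalty for $B\le N^{2+o(1)}$, and the exact training constant for $\pm1$ outcomes.

## Appendix A: Two standard tools

Let $\mathbb E_0$ denote expectation over the seed and outcomes when $f=0$. Under a general $f$, the transcript has density

$$
L_f=\prod_{t=1}^B\big(1+y_tf(\theta_t)\big)\in[0,2^B]
$$

with respect to this law. Here $\theta_t$ denotes the $t$-th query, which is determined by the seed and the earlier outcomes.

The first tool is the multivariate van Trees inequality [20], specialised to our oracle. Let $\nu(x)=\prod_i\delta^{-1}\cos^2(\pi x_i/2\delta)$, a probability density on $[-\delta,\delta]^r$.

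**Lemma 2.** *Let $(f_x)$ be a smooth family in $\mathcal P_N$, indexed by this cube, with $\sup_x\|f_x\|_\infty<1$. Suppose that*

$$
|\nabla_xf_x(\theta)|^2\le\kappa\,(1-f_x(\theta)^2)
$$

*for all $x$ and all $\theta$ that may be queried. Then every smooth $\psi:[-\delta,\delta]^r\to\mathbb R^r$ and every $B$-shot estimate $\hat\psi$ satisfy*

$$
\sup_x\mathbb E_{f_x}|\hat\psi-\psi(x)|^2\ge\frac{\big(\int\nu\operatorname{div}\psi\big)^2}{\kappa B+\pi^2r/\delta^2}.\tag{5}
$$

*Proof.* We may assume the left side is finite. The score is

$$
\nabla_x\log L_{f_x}=\sum_t\frac{y_t\nabla_xf_x(\theta_t)}{1+y_tf_x(\theta_t)}.
$$

Its terms are martingale differences with conditional second moments $|\nabla_xf_x|^2/(1-f_x^2)\le\kappa$. Hence it has mean zero and second moment at most $\kappa B$. Also $\int|\nabla\nu|^2/\nu=\pi^2r/\delta^2$.

Draw $x$ from $\nu$. Since $\nu$ vanishes on the boundary, integration by parts gives

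$$
\mathbb E\big\langle\hat\psi-\psi(x),\nabla_x\log(\nu L_{f_x})\big\rangle=\int\nu\operatorname{div}\psi .
$$

Cauchy–Schwarz gives (5). ∎

The proof uses the oracle only to bound the trace of the Fisher information by $\kappa B$. Thus (5) holds for any smooth finite-outcome experiment with that bound. It also holds for Gaussian shots and bounded $\hat\psi$, with $\kappa=\sup|\nabla_xf_x|^2/\sigma^2$.

Let $\mathcal E$ be the compact convex set of $N\times N$ positive semidefinite matrices with unit diagonal.

**Lemma 3.** *If $Q\succ0$ and $\operatorname{tr}(CQ)\le b$ for all $C\in\mathcal E$, then $Q^{-1}\succeq\operatorname{diag}(1/m_j)$ for some positive $m_j$ with sum $b$.*

*Proof.* The dual of $\max_{C\in\mathcal E}\operatorname{tr}(CQ)$ is $\min\{\sum_jm_j:\operatorname{diag}(m)\succeq Q\}$. Both programmes are strictly feasible, so their values agree and are attained. An optimal $m$ has $m_j\ge Q_{jj}>0$. Increase it until its sum is $b$, and invert the matrix inequality. ∎

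## Appendix B: The Cramér–Rao bound

### Proof of Lemma 1

Extend $\mathbb R^d$ by two orthonormal vectors $e_0,e_*$. Let $R_j(t)$ be the rotation of the plane spanned by $e_0,b_j$ that sends $e_0$ to $e_0\cos t+b_j\sin t$ and fixes the orthogonal complement. Set

$$
n(\theta)=R_N(\theta_N)\cdots R_1(\theta_1)e_0,
$$

and let $\Phi(\theta)$ be the projection of $n(\theta)$ onto $\mathbb R^d$. Then $|\Phi|\le1$ and $\partial_j\Phi(0)=b_j$. Continuity in the $b_j$ is clear.

On $k=\lceil(d+1)/2\rceil$ qubits there are $2k+1\ge d+2$ pairwise anticommuting Pauli strings. They define a linear map $\gamma$ from $\mathbb R^{d+2}$ to traceless Hermitian matrices with

$$
\gamma(w)\gamma(w')+\gamma(w')\gamma(w)=2\langle w,w'\rangle I.
$$

Put $G_j=\frac i2\gamma(b_j)\gamma(e_0)$. This matrix is Hermitian and $G_j^2=I/4$. It anticommutes with $\gamma(e_0)$ and $\gamma(b_j)$, and commutes with $\gamma(w)$ for $w\perp e_0,b_j$. Checking these three cases gives

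$$
e^{-itG_j}\gamma(w)e^{itG_j}=\gamma(R_j(t)w).
$$

With all $U_j=I$, the input $2^{-k}(I+\gamma(e_0))$ is therefore mapped to $2^{-k}(I+\gamma(n(\theta)))$. The observable $O=\gamma(u+\sqrt{1-|u|^2}\,e_*)$ squares to $I$. Since $n(\theta)\perp e_*$, its expectation is $\langle u,\Phi(\theta)\rangle$. ∎

### Proof of Theorem 1(i)

**Step 1: a family for each correlation matrix.** Put $s_j=\sqrt{1-g_j^2}$ and $D=\operatorname{diag}(s_j)$. For $C\in\mathcal E$, let $A=C^{1/2}$. Its columns $a_j$ are unit vectors. Apply Lemma 1 to the unit vectors $b_j=(g_j,s_ja_j)\in\mathbb R^{1+N}$, and write $\Phi=(f_C,F)$. Then

$$
|F(\theta)|^2\le1-f_C(\theta)^2.\tag{6}
$$

For $|x|<1$, the function $f_{C,x}=\sqrt{1-|x|^2}\,f_C+\langle x,F\rangle$ belongs to $\mathcal P_N$. Its gradient at the origin is $\sqrt{1-|x|^2}\,g+DAx$. In particular, $\nabla f_C(0)=g$.

**Step 2: the information inequality.** Define

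$$
\zeta=\sum_t\frac{y_tF(\theta_t)}{1+y_tf_C(\theta_t)},
$$

omitting the terms with $|f_C(\theta_t)|=1$. By (6), $F(\theta_t)=0$ in those terms. Hence $\nabla_xL_{f_{C,x}}|_{x=0}=L_{f_C}\zeta$ on every transcript, including those where $L_{f_C}=0$. Under $f_C$ the terms of $\zeta$ are martingale differences, and (6) bounds each conditional second moment by one. Thus $\mathbb E\zeta=0$, and $J=\mathbb E\zeta\zeta^\top$ has trace at most $B$.

Unbiasedness says that $\mathbb E_0[\hat gL_{f_{C,x}}]=\sqrt{1-|x|^2}\,g+DAx$. The derivative of the likelihood is uniformly bounded for $|x|\le1/2$, so we may differentiate at zero. This gives

$$
\mathbb E_{f_C}[(\hat g-g)\zeta^\top]=DA.
$$

Let $\Sigma_C=\operatorname{Cov}_{f_C}(\hat g)$ and $\eta>0$. The joint covariance of $\hat g$ and $\zeta$ is positive semidefinite, so

$$
\begin{pmatrix}\Sigma_C+\eta I&DA\\AD&J\end{pmatrix}\succeq0.
$$

Taking the Schur complement and then the trace gives

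$$
\operatorname{tr}\big(C\,Q_\eta(C)\big)\le B,\qquad Q_\eta(C):=D(\Sigma_C+\eta I)^{-1}D.\tag{7}
$$

**Step 3: a fixed point.** We have $\Sigma_C=\mathbb E_0[(\hat g-g)(\hat g-g)^\top L_{f_C}]$. On each transcript, $L_{f_C}$ is continuous in $C$ and at most $2^B$. Also $\mathbb E_0|\hat g|^2<\infty$. By dominated convergence, $\Sigma_C$ is continuous in $C$. The correspondence

$$
C\longmapsto\operatorname*{argmax}_{C'\in\mathcal E}\operatorname{tr}\big(C'Q_\eta(C)\big)
$$

therefore has a closed graph and non-empty convex values in the compact convex set $\mathcal E$. By Kakutani's theorem [21] it has a fixed point $C_\eta$. At this point, (7) gives $\operatorname{tr}(C'Q_\eta(C_\eta))\le B$ for *all* $C'\in\mathcal E$. Lemma 3 then supplies an allocation $m^\eta$ with

$$
\Sigma_{C_\eta}+\eta I\succeq\operatorname{diag}(s_j^2/m_j^\eta).
$$

Let $\eta\to0$ along a sequence on which $C_\eta$ and $m^\eta$ converge. The matrices $\Sigma_C$ are bounded and each $s_j$ is positive, so every $m_j^\eta$ stays away from zero. The limit is (4). ∎

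### Proof of Theorem 1(ii)

The map $h\mapsto\mathbb E_0[\hat gL_h]$ is a polynomial on $\mathcal T_N$. It equals $\nabla h(0)$ near zero, and hence on all of $\mathcal T_N$.

For $C\in\mathcal E$, let $F$ be the map of Lemma 1 for the columns of $A=C^{1/2}$. Differentiate the polynomial identity along $h=f+\langle x,F\rangle$, and define $\zeta$ as above with $f$ in place of $f_C$. We obtain

$$
\mathbb E_f[(\hat g-\nabla f(0))\zeta^\top]=A,\qquad\mathbb E_f|\zeta|^2\le\frac{B}{1-\|f\|_\infty^2}.
$$

The case $C=I$ shows that $\Sigma=\operatorname{Cov}_f(\hat g)$ is invertible. The Schur complement gives $\operatorname{tr}(C\Sigma^{-1})\le B/(1-\|f\|_\infty^2)$ for every $C\in\mathcal E$. Apply Lemma 3 and rescale $m$. ∎

## Appendix C: Biased estimators

### Proof of Theorem 2(i)

For the upper bound, use $\mathrm{PS}(m)$ with $m_j=\lceil(B-N)\sqrt{W_{jj}}/S_W\rceil$. Coordinates with $W_{jj}=0$ do not enter the loss and are omitted. This takes at most $B$ shots. By (3), its risk is at most $\sum_jW_{jj}/m_j\le S_W^2/(B-N)$.

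For the lower bound, write $W=M^\top M$ with $M\in\mathbb R^{r\times N}$. Choose unit vectors $a_j$ with $Me_j=\sqrt{W_{jj}}\,a_j$, and let $F$ be the map of Lemma 1 for them. Put $f_x=\langle x,F\rangle$ and

$$
\psi(x)=M\nabla f_x(0)=\sum_j\sqrt{W_{jj}}\,a_ja_j^\top x.
$$

Then $\operatorname{div}\psi=S_W$, and the loss equals $|M\hat g-\psi(x)|^2$. For $0<\beta<1$, take $\delta^2=\beta/r$. On the cube we have $|x|^2\le\beta$, so Lemma 2 applies with $\kappa=1/(1-\beta)$. The denominator in (5) is $B/(1-\beta)+\pi^2r^2/\beta$. At $\beta=\pi r/(\sqrt B+\pi r)$ it equals $(\sqrt B+\pi r)^2$. ∎

### Proof of Theorem 2(ii)

We need a family whose gradients fill a cube with side independent of $N$. For $|x_k|\le\delta\le1/2$, put

$$
f_x(\theta)=\operatorname{Im}\prod_{k=1}^Nz_k,\qquad z_k=\cos^2(\theta_k/2)+ix_k\sin\theta_k.
$$

Then $f_x=\mathbb E\sin\langle s,\theta\rangle$, where the $s_k$ are independent with $\Pr(s_k=0)=\frac12$ and $\Pr(s_k=\pm1)=\frac14\pm\frac{x_k}2$. Each $\sin\langle s,\theta\rangle$ lies in $\mathcal P_N$: gate $k$ rotates a measured qubit through $s_k\theta_k$ if $s_k\ne0$, and otherwise rotates an unmeasured qubit. By convexity, $f_x\in\mathcal P_N$. Also $\nabla f_x(0)=x$ and $\|f_x\|_\infty\le1-2^{-N}$.

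We claim that Lemma 2 applies with $\kappa=1+20\delta^2$. By continuity, it suffices to check points where the $t_k=\tan(\theta_k/2)$ are finite and not all zero. There $z_k=(1+2ix_kt_k)/(1+t_k^2)$. Set

$$
w_k=\frac{t_k^2}{1+4x_k^2t_k^2},\qquad\beta=1-2\delta^2,\qquad\prod_kz_k=\mu e^{i\varphi}\quad(\mu>0).
$$

Direct calculation gives $|z_k|^{-2}=1+(2-4x_k^2)w_k+t_k^2w_k\ge1+2\beta w_k+w_k^2$. Multiplying over $k$ yields

$$
\mu^{-2}-1\ge\sum_kw_k^2>0,\qquad\mu^{-2}\ge\Big(1+\beta\sum_kw_k\Big)^2\ge4\beta\sum_kw_k.\tag{8}
$$

The derivatives with respect to $x_k$ satisfy

$$
\partial_k\mu=4\mu x_kw_k,\qquad(\partial_k\varphi)^2=\frac{4t_k^2}{(1+4x_k^2t_k^2)^2}\le4w_k.
$$

Since $f_x=\mu\sin\varphi$, Cauchy–Schwarz gives

$$
(\partial_kf_x)^2\le\big[(1-\mu^2)\sin^2\varphi+\cos^2\varphi\big]\Big[\frac{(\partial_k\mu)^2}{1-\mu^2}+\mu^2(\partial_k\varphi)^2\Big].
$$

The first bracket is $1-f_x^2$. By (8), the second bracket sums over $k$ to at most $16\delta^2+1/\beta\le1+20\delta^2$. This proves the claim.

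Take $\psi(x)=W^{1/2}x$, which has divergence $S_W$, and $\delta^2=\frac14\sqrt{N/B}$. The denominator in (5) is $B+(5+4\pi^2)\sqrt{NB}\le B+45\sqrt{NB}$. ∎

### Proof of Theorem 2(iii)

We use Anderson's inequality [22]. If $Y$ is a centred Gaussian vector and $\ell\ge0$ has symmetric convex sublevel sets, then $\mathbb E\ell(Y+z)\ge\mathbb E\ell(Y)$ for every $z$. Consequently, $\mathbb E\ell(Y)$ is non-decreasing in the covariance of $Y$.

**Upper bound.** Fix $p$ and use $\mathrm{PS}(\lfloor Bp\rfloor)$. Any sequence of circuits has a subsequence whose gradients converge to some $g$. Along it, the error multiplied by $\sqrt B$ converges in law to $\mathcal N(0,\operatorname{diag}((1-g_j^2)/p_j))$, by the central limit theorem for bounded arrays. Hoeffding's inequality gives convergence of moments. By Anderson's inequality, the limiting risk is at most $\mathbb E\|Z_p\|^q$.

**Lower bound.** We combine Lemmas 1 and 3 with the usual Gaussian-prior argument for local minimax bounds [23]. Let $\phi(\theta)$ list a basis of $\mathcal T_N$ that is orthonormal for the uniform probability measure on the torus. Put $f_h=\langle h,\phi\rangle/\sqrt B$. Then $\sqrt B\,\nabla f_h(0)=Th$ for a fixed surjective matrix $T$.

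For large $B$, all $f_h$ with $|h|\le B^{1/8}$ lie in $\mathcal P_N$. Since $y_t^2=1$, Taylor expansion of the logarithm gives $L_{f_h}=(1+o(1))\tilde L_h$, uniformly over these $h$ and all transcripts, where

$$
\tilde L_h=\exp\Big(\sum_ty_tf_h(\theta_t)-\tfrac12h^\top Jh\Big),\qquad J=\frac1B\sum_t\phi(\theta_t)\phi(\theta_t)^\top .
$$

For every $h$, the inequality $\cosh z\le e^{z^2/2}$ gives $\mathbb E_0\tilde L_h\le1$.

Fix $s,\ell_0>0$. Let $\Pi=\mathcal N(0,s^2I)$ and $\ell=\min\{\|\cdot\|^q,\ell_0\}$. Since $\Pi(|h|>B^{1/8})\to0$, the worst-case risk multiplied by $B^{q/2}$ is at least

$$
\mathbb E_0\int\ell(\sqrt B\hat g-Th)\,\tilde L_h\,\Pi(dh)-o(1).\tag{9}
$$

For the same reason, $\mathbb E_0\int\tilde L_h\,\Pi(dh)=1-o(1)$. Both error terms are uniform over estimators.

On each transcript, $\tilde L_h\Pi(dh)$ is a multiple of a Gaussian law with covariance $P=(J+s^{-2}I)^{-1}$. Under that law, $Th$ has covariance $\Sigma=TPT^\top\succ0$.

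Given $C\in\mathcal E$, let $F$ be the map of Lemma 1 for the columns of $A=C^{1/2}$, and write $F=X^\top\phi$. Then $TX=A$. Parseval's identity gives $\operatorname{tr}X^\top X\le1$. The matrix $P^{1/2}T^\top\Sigma^{-1}TP^{1/2}$ is an orthogonal projection, so $T^\top\Sigma^{-1}T\preceq P^{-1}$. Therefore

$$
\operatorname{tr}(C\Sigma^{-1})\le\operatorname{tr}(X^\top P^{-1}X)\le\frac1B\sum_t|F(\theta_t)|^2+s^{-2}\le1+s^{-2}.
$$

By Lemma 3, on each transcript $\Sigma\succeq(1+s^{-2})^{-1}\operatorname{diag}(1/p_j)$ for some $p$. By Anderson's inequality, (9) is then at least

$$
\inf_p\mathbb E\,\ell\big(Z_p/\sqrt{1+s^{-2}}\big)-o(1).
$$

Let $B\to\infty$ and then $\ell_0\to\infty$. To pass the second limit through the infimum, write $Z_p=(Z_j/\sqrt{p_j})_j$ with independent standard Gaussians $Z_j$. Take a subsequence of near-minimisers that converges in the closed simplex and apply Fatou's lemma. A limit on the boundary would give an infinite value. Finally let $s\to\infty$. ∎

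### Proof of Proposition 1

The upper bound follows by measuring $\{(I\pm O)/2\}$. For the lower bound we combine quantum Fisher information with van Trees, as in [7].

Take $M$ and $F$ from the proof of Theorem 2(i), and $n(\theta)$ from the proof of Lemma 1. Append the fixed gate $\exp(\gamma(e_*)\gamma(x)/2)$, which implements the rotation $\exp(e_*x^\top-xe_*^\top)$. Let $n_x(\theta)$ be the image of $n(\theta)$ under this rotation, and fix $O=\gamma(e_*)$. The output state and the landscape are

$$
\rho_x(\theta)=2^{-k}\big(I+\gamma(n_x(\theta))\big),\qquad f_x=\frac{\sin|x|}{|x|}\langle x,F\rangle .
$$

The quantum Fisher information of a state $\chi$ for $x_i$ is $\operatorname{tr}(\chi\Lambda^2)$, where the Hermitian matrix $\Lambda$ solves $\partial_i\chi=\frac12(\Lambda\chi+\chi\Lambda)$. It does not increase under channels, and it bounds the Fisher information of any measurement [24, 25]. Since $n_x\perp\partial_in_x$, for $\rho_x(\theta)$ we may take $\Lambda=\gamma(\partial_in_x)$. Its information is therefore $|\partial_in_x|^2$. At $x=0$ we have $\partial_in_x=F_ie_*$. Hence $\sum_i|\partial_in_x|^2\le\kappa_\delta$ for all $\theta$ and all $x\in[-\delta,\delta]^r$, where $\kappa_\delta\to1$ as $\delta\to0$.

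Adaptivity is handled as for classical–quantum channels [25]. Before a query, the estimator's state is block diagonal in its classical record, and the record determines $\theta$. The query tensors each block with $\rho_x(\theta)$. The operators $\Lambda$ add, and the cross terms vanish because $\operatorname{tr}\partial_i\rho_x=0$. Each query thus adds at most $\kappa_\delta$ to the information summed over $i$.

Inequality (5) now applies with $\kappa=\kappa_\delta$ and $\psi(x)=M\nabla f_x(0)$, where $\operatorname{div}\psi(0)=S_W$. Let $B\to\infty$ and then $\delta\to0$. ∎

## Appendix D: Proof of Theorem 3

**Upper bounds.** Fix an integer $1\le K\le N$. For each shot, draw a uniform $v\in\{\pm1\}^N$ and an integer $k$ with probability $q_k$. Query $(k+\frac12)\pi v/K$ and record $K(-1)^kyv$. The average of $B$ records has total variance at most $NK^2/B$.

The mean of its $j$-th component is the right side of (2) applied to $h_j(t)=\mathbb E_v[v_jf(tv)]$. This is a trigonometric polynomial of degree at most $N$ with $h_j'(0)=g_j$. For $K=N$ the estimator is unbiased and has risk at most $N^3/B$.

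For $K<N$ we bound the bias. If $u\in\mathcal T_1$ and $s$ is a uniform sign, then

$$
\mathbb E\,u(st)=u(0)\cos^2\tfrac t2+u(\pi)\sin^2\tfrac t2,\qquad\mathbb E[s\,u(st)]=\tfrac12\big(u(\tfrac\pi2)-u(-\tfrac\pi2)\big)\sin t .
$$

For complex $t=a+ib$, we have $|\cos^2\frac t2|+|\sin^2\frac t2|=\cosh b$ and $|\sin t|\le\cosh b$. Applying the identities in each variable gives $|h_j(a+ib)|\le\cosh^Nb\le e^{Nb^2/2}$. Shifting the contour to $|b|=|l|/N$ bounds the $l$-th Fourier coefficient of $h_j$ by $e^{-l^2/2N}$.

Formula (2) is exact on $e^{ilt}$ for $|l|\le K$, and its error is at most $K+|l|\le2N$ for the other frequencies present. Each component therefore has bias at most $4N^2e^{-K^2/2N}$. Take $K=\min\{N,\lceil\sqrt{3N\log B}\rceil\}$. For $B\ge N^2$, the total squared bias is at most $16N^5/B^3\le16N/B$. This proves the upper bound in (iii).

**Lower bounds in (i) and (ii).** Write $\sin(Nt)/\sin t=\sum_{k=0}^{N-1}c_k\cos^kt$, so that $\sum_kc_k=N$. For each $j$, replace $\cos^kt$ by a product of $\cos\theta_l$ over $k$ distinct indices $l\ne j$, and call the resulting sum $P_j(\theta)$. Put $F_j=N^{-1/2}P_j\sin\theta_j\in\mathcal T_N$. Then

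$$
F(tv)=N^{-1/2}\sin(Nt)\,v,\qquad\partial_lF_j(0)=\sqrt N\,\delta_{lj}.
$$

For small $x$, the function $f_x=\langle x,F\rangle$ lies in $\mathcal P_N$ and has gradient $\sqrt Nx$. Also $|F|\le1$ at every allowed query.

If $\hat g$ is unbiased with finite risk, differentiation at $x=0$ gives $\mathbb E_0\langle\hat g,\zeta\rangle=N^{3/2}$, where $\zeta=\sum_ty_tF(\theta_t)$. Since $\mathbb E_0|\zeta|^2\le B$, we obtain $\mathbb E_0|\hat g|^2\ge N^3/B$. This proves (i).

For (ii), apply Lemma 2 with $\psi=\sqrt Nx$, small $\delta$ and $\kappa=1/(1-N\delta^2)$. Let $B\to\infty$ and then $\delta\to0$.

**Lower bound in (iii).** Set $L=\frac13\min\{N,\log(eB/N^2)\}$ and $\omega=\sqrt{(N-1)L}$. Then $\omega\le2N/e$. For $0\le k\le N-1$, define

$$
\alpha_k=\frac{(-1)^k\omega^{2k}}{(2k+1)!\binom{N-1}{k}}.
$$

The inequalities $\binom{N-1}k\ge((N-1)/k)^k$ and $(2k)!\ge k!\,k^k$ give

$$
\sqrt{k+1}\,|\alpha_k|\le L^k/k!\le e^L,
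$$

and this also holds at $k=0$. Let $\Delta_j$ be the diagonal $N$-qubit operator with value $\alpha_k$ when the qubits other than $j$ have Hamming weight $k$. Put $O_x=\sum_jx_jX_j\Delta_j$.

We first bound $\|O_x\|$. Write $O_x=Y+Y^\dagger$, where $Y$ raises the weight by one. For a vector $\chi$ of weight $k$ and a set $S$ of size $k+1$, we have $(Y\chi)_S=\alpha_k\sum_{j\in S}x_j\chi_{S\setminus j}$. Cauchy–Schwarz gives $|Y\chi|\le\sqrt{k+1}\,|\alpha_k||x||\chi|$. Different weights have orthogonal images, so $\|O_x\|\le2e^L|x|$. With $\delta=e^{-L}/(4\sqrt N)$, we have $\|O_x\|\le1/2$ on $[-\delta,\delta]^N$.

Measuring $O_x$ on the state (1) gives a landscape $f_x=\langle x,F\rangle\in\mathcal P_N$, where now

$$
F_j(\theta)=\sin\theta_j\sum_{S\not\ni j}\alpha_{|S|}\prod_{l\in S}\sin^2\frac{\theta_l}2\prod_{l\notin S\cup\{j\}}\cos^2\frac{\theta_l}2 .
$$

Its gradient at zero is $x$. With $u=\tan(t/2)$,

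$$
F_j(tv)=\frac{2v_j}{\omega(1+u^2)^N}\sum_{k=0}^{N-1}\frac{(-1)^k(\omega u)^{2k+1}}{(2k+1)!}.
$$

The sum is a Taylor polynomial of $\sin(\omega u)$, with remainder at most $(\omega u)^{2N}/(2N)!\le u^{2N}$. Its modulus is therefore at most $1+u^{2N}\le(1+u^2)^N$. Hence $|F_j(tv)|\le2/\omega$, and by continuity this extends to the poles of the tangent.

Lemma 2 applies with $\psi=x$ and $\kappa=\frac43\cdot4N/\omega^2\le11/L$. It gives

$$
R^{\rm Rad}(B)\ge\frac{N^2}{11B/L+16\pi^2N^2e^{2L}}\ge\frac{N^2L}{(11+16\pi^2e)B},
$$

where the last step uses $Le^{2L}\le e^{3L}\le eB/N^2$. ∎

## Appendix E: Proof of Theorem 4

**Lower bounds.** Let $\theta^*$ be the minimiser of $f$ on $\mathcal K$. Let $F$ be the map of Lemma 1 for the unit vectors $a_j=H^{-1/2}e_j/\sqrt{(H^{-1})_{jj}}$, and let $A$ have rows $a_j^\top$. By convexity and translation invariance,

$$
f_x(\theta)=f(\theta)+\langle x,F(\theta-\theta^*)\rangle
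$$

lies in $\mathcal P_N$ for $|x|\le1-\lambda$. For small $x$ it lies in $\mathcal U$ and is strongly convex on $\mathcal K$. By the implicit function theorem, its minimiser $\theta_x$ is smooth in $x$, with derivative $-H^{-1}A$ at zero. Thus $\psi(x)=-H^{1/2}(\theta_x-\theta^*)$ satisfies

$$
\operatorname{div}\psi(0)=\operatorname{tr}(AH^{-1/2})=\sum_j\sqrt{(H^{-1})_{jj}}.
$$

Fix $\eta\in(0,1)$. Choose $b>0$, and then $\delta>0$, so that for all $x\in[-\delta,\delta]^N$:

- the set $\{|\theta-\theta^*|_H\le3b\}$ lies in $\mathcal K$, and $\nabla^2f_x\succeq(1-\eta)H$ on it;
- $|\theta_x-\theta^*|_H\le b$.

Let $\bar\theta$ be the projection of $\hat\theta$ onto $\{|\theta-\theta^*|_H\le b\}$ in the $H$-norm. The function $f_x$ increases along the segment from $\theta_x$ to $\hat\theta$, and the Hessian bound holds on the part of that segment within $H$-distance $2b$ of $\theta_x$. Therefore

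$$
f_x(\hat\theta)-f_x(\theta_x)\ge\frac{1-\eta}2\min\{|\hat\theta-\theta_x|_H,2b\}^2\ge\frac{1-\eta}2|\bar\theta-\theta_x|_H^2 .
$$

Apply (5) to the bounded estimate $\hat\psi=-H^{1/2}(\bar\theta-\theta^*)$. For binary shots take $\kappa^{-1}=1-(\|f\|_\infty+\sqrt N\delta)^2$, and for Gaussian shots take $\kappa^{-1}=\sigma^2$. Let $B\to\infty$, then $\delta\to0$, then $\eta\to0$.

**Upper bounds.** In the binary case, put $\sigma^2=1$. Choose $\mathcal U$ so that every $\tilde f\in\mathcal U$ is $\mu$-strongly convex on $\mathcal K$ for a common $\mu>0$, with minimiser $\tilde\theta$ at a uniformly positive distance from the boundary. Write $\tilde H=\nabla^2\tilde f(\tilde\theta)$. Repeated use of the shift identity bounds every partial derivative of $\tilde f$ by one. In particular, $\|\nabla^2\tilde f\|\le N$. All estimates below are uniform on $\mathcal U$.

*Pilot stage.* Run $\lceil\log^2B\rceil$ steps of projected gradient descent on $\mathcal K$ with step size $1/N$, using parameter-shift gradients. At the final point $\theta'$, form a symmetric Hessian estimate $H'$ by applying the shift identity twice. Estimate each required function value from $\lceil B^{3/4}\rceil$ fresh shots. This stage uses $o(B)$ shots.

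By sub-Gaussian concentration, all these sample means are accurate to $B^{-1/3}$ except with probability $o(1/B)$. The exact projected step is a $(1-\mu/N)$-contraction with fixed point $\tilde\theta$. On the good event, therefore,

$$
|\theta'-\tilde\theta|+\|H'-\tilde H\|=O(B^{-1/3}).
$$

*Final stage.* If $H'$ is not positive definite, output $\theta'$. Otherwise divide the remaining shots in proportion to $\sqrt{(H'^{-1})_{jj}}$, rounding down to even integers $m_j$. Output $\theta'$ if any $m_j$ is zero. For large $B$, neither exception occurs on the good event.

Estimate $\partial_j\tilde f(\theta')$ using $m_j/2$ shots at each of its two shifts. Given the pilot, the errors $\xi_j$ of the resulting estimate $\hat g$ are independent, centred and sub-Gaussian, with variances at most $\sigma^2/m_j$. Output the Newton point $\theta'-H'^{-1}\hat g$ if it lies in $\mathcal K$, and $\theta'$ otherwise.

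On the good event, the Newton point equals $\tilde\theta-H'^{-1}\xi+O(B^{-2/3})$. Each $m_j$ is of order $B$, so $|\xi|\le B^{-2/5}$ except with probability $o(1/B)$. When this bound holds, the Newton point lies in $\mathcal K$ for large $B$, and Taylor's theorem gives an excess loss of $\frac12\xi^\top\tilde H^{-1}\xi+o(1/B)$. The excess loss never exceeds $2$, so the exceptional events contribute $o(1/B)$. The expected excess loss is thus at most

$$
\frac{\sigma^2}2\sum_j\frac{(\tilde H^{-1})_{jj}}{m_j}+o(1/B)=\frac{\sigma^2\Gamma(\tilde H)}B+o(1/B).
$$

Since $\Gamma(\tilde H)\to\Gamma(H)$ as $\mathcal U$ shrinks, this proves (ii) and completes (iii). ∎
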